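\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ds}{D_\star}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\Gmax}{G_{\max}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\Gball}{G_{8\star}}
\newcommand{\sball}{\sigma_{8\star}}
\newcommand{\wout}{\overline{w}}

\title{How Simple is Parameter-Free Stochastic Convex Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attia and Koren (2024) proved that projected SGD with AdaGrad stepsizes, restarted on balls of doubling radius, nearly matches tuned SGD on convex problems when given only crude bounds on the problem parameters. We give a short, self-contained proof of their theorem, for the same algorithm with the same parameters and under the same hypotheses. One inequality shows both that the doubling stops in time and that the output is accurate. Its only probabilistic input is the maximal inequality for nonnegative martingales, used once per run. The proof gives explicit constants, and it also permits a larger stepsize that reduces the logarithmic overhead.
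\end{abstract}

\section{Introduction}

The best stepsize for stochastic gradient descent (SGD) depends on quantities that are rarely available: the distance $\Ds$ to a minimizer, the size of the gradients and the noise level. Parameter-free methods aim to match tuned SGD using only crude bounds on these quantities.

\citet{attia2024free} studied how far this is possible in convex optimization when only stochastic gradients are observed. Their main theorem (Theorem~4 of the arXiv version, whose numbering we use) concerns a natural procedure: run projected SGD with AdaGrad stepsizes \citep{duchi2011adaptive} in a ball, and if the run touches the boundary, double the radius and start again. On both Lipschitz and smooth objectives, this matches tuned SGD up to logarithmic factors and a term $\Ds\smax/T$, where $\smax$ is the given noise bound. They also show that this term cannot be avoided.

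The analysis of this procedure meets two obstacles. Each stepsize depends on the gradient it multiplies, so the weighted noise is not a martingale. Also, the stepsizes normalize the observed gradients, whereas concentration requires them to normalize the noise. The original proof treats stability and convergence separately and rests on twelve lemmas (Lemmas~5--8 and 10--17). Two of these are imported concentration inequalities, each applied twice: a sub-Gaussian bound \citep{li2020high} and a time-uniform empirical Bernstein bound \citep{howard2021time,ivgi2023dog}.

This paper proves the theorem from two elementary lemmas. Each obstacle is removed by a pointwise inequality, and no separate convergence analysis is needed.

\subsection{Summary of contributions}

\paragraph{Stability and convergence from one inequality.}
Consider a run with radius $D\le 8\Ds$. We show that with probability at least $1-\delta$, if the ball contains the minimizer $w^\star$ or the run avoids the boundary, then for all $t$,
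\[
    \norm{w_{t+1}-w^\star}^2+\sum_{s=1}^t\eta_s\bigl(f(w_s)-f^\star\bigr)
    \le \Ds^2+\tfrac14 D(D+\Ds).
\]
The first term on the left shows that a run with $D>4\Ds$ avoids the boundary. The second shows that a run which avoids the boundary is accurate. This replaces the AdaGrad regret bound, its conversion to a high-probability bound, and the comparison with a minimizer over the ball.

\paragraph{Noise control with one martingale.}
We measure the noise only in the direction $w_t-w^\star$, in which the true gradient has a nonnegative component by convexity. The squared noise is then at most a term that the stepsizes normalize, plus a multiple of the progress of the step. The dependence of $\eta_t$ on the current gradient costs only a telescoping sum. Neither decorrelated stepsizes nor the two imported inequalities are used.

\paragraph{Explicit bounds for a range of stepsizes.}
The proof applies to all parameters that satisfy two simple conditions, including the original ones. For constant $\delta$, the largest admissible stepsize replaces the original logarithmic factor by its square root. With $K$ radii we obtain the failure probability $K\delta$ stated in the original theorem, whose proof as written gives $2(K+1)\delta$. We also derive the Lipschitz and smooth guarantees (their Theorems~3 and~5). Their grid-search results and lower bound are independent of the main theorem and are not revisited.

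\subsection{Additional related work}

\paragraph{Parameter-free stochastic convex optimization.}
Using the movement of the iterates as a certificate goes back to \citet{carmon2022making} and \citet{ivgi2023dog}, whose lower-order terms involve a bound on the whole stochastic gradient. Related lower bounds were given by \citet{carmon2024price} and \citet{khaled2024tuning}. Later upper bounds concern other methods or settings. \citet{kreisler2024accelerated} obtain acceleration with a more involved method and higher powers of the logarithms. The convex results of \citet{lawrence2025sample}, \citet{zhao2026towards} and \citet{kreisler2026clipping} use function values, sample functions or additional structure. The AdaGrad upper bound of \citet{ou2026revisiting} is in expectation and assumes bounded iterates. We know of no earlier proof of the theorem considered here other than the original.

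\paragraph{Origins of the techniques.}
The algorithm, the choice of the critical radius and the reductions for Lipschitz and smooth objectives are those of \citet{attia2024free}. Keeping the final distance to $w^\star$ in order to cancel $\Ds^2$ is an idea of \citet{carmon2022making}. Second-order bounds obtained from products $\prod_s(1+x_s)$ are standard in online learning and martingale theory \citep{cesa2007improved,fan2015exponential}. Telescoping the differences of consecutive stepsizes is a known device in analyses of AdaGrad \citep[e.g.,][]{wang2023convergence}. Charging variance to progress is familiar from fast-rate arguments \citep[e.g.,][]{kakade2008generalization}.

The closest step to our inequality~\eqref{eq:square} is in Lemmas~7 and~13 of \citet{attia2024free}. They expand the squared norm of the noise vector and control the cross term by a further concentration bound. In our scalar expansion the cross term is bounded pointwise by the progress.

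\section{Preliminaries}

\paragraph{Notation.}
We write $\log$ for the binary logarithm, $\ln$ for the natural one, $\norm{\cdot}$ for the Euclidean norm, and $[T]=\{1,\dots,T\}$. The notation $O(\cdot)$ hides only absolute constants.

\subsection{Optimization setup}

The objective $f:\reals^d\to\reals$ is convex and differentiable, with a minimizer $w^\star$ and minimum $f^\star$. The starting point is $w_1$, and $\Ds=\norm{w_1-w^\star}$. A query at $w$ returns a fresh random vector $\widetilde g(w)$ with mean $\nabla f(w)$. Bounds on the gradients and the noise are needed only locally. Let $\Gball$ and $\sball$ be the smallest numbers such that, whenever $\norm{w-w_1}\le 8\Ds$,
\[
    \norm{\nabla f(w)}\le\Gball
    \qquad\text{and}\qquad
    \norm{\widetilde g(w)-\nabla f(w)}\le\sball\quad\text{almost surely}.
\]

\subsection{Parameter-free algorithmic setup}

The algorithm receives $w_1$, a run length $T$, a confidence parameter $\delta\in(0,1)$, and positive numbers $\Dmin,\Dmax,\Gmax,\smax$. Throughout we assume $\Dmin\le\Ds<\Dmax$ and write
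\[
    K=\Bigl\lceil\log\frac{\Dmax}{\Dmin}\Bigr\rceil,
    \qquad
    \ell=\log\frac2\delta,
    \qquad
    \widetilde C=\log\Bigl(\frac T\delta+\frac{\Gmax}{\smax}\Bigr).
\]
We take $T/\delta\ge2$, so that $\widetilde C\ge1$. This excludes only the degenerate case $T=1$, $\delta>\frac12$, where $\widetilde C$ can be arbitrarily close to zero.

\section{Parameter-Free Convex Optimization}\label{sec:convex}

\subsection{Optimization with a stochastic gradient oracle}

Fix $\alpha,\gamma>0$. A \emph{run with radius $D$} starts at $w_1$ and computes, for $t\in[T]$,
\[
    g_t=\widetilde g(w_t),
    \qquad
    \eta_t=\frac{\alpha D}{\sqrt{\gamma^2+\sum_{s=1}^t\norm{g_s}^2}},
    \qquad
    w_{t+1}=\Pi_D(w_t-\eta_tg_t),
\]
where $\Pi_D$ projects onto the closed ball of radius $D$ around $w_1$. We call the run \emph{interior} if $\norm{w_{t+1}-w_1}<D$ for all $t\in[T]$. Algorithm~\ref{alg:main} returns the average of the first interior run, and makes at most $KT$ queries.

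\begin{algorithm2e}[ht]
    \DontPrintSemicolon
    \KwIn{$w_1$, $T$, $\Dmin$, $\Dmax$, and $\alpha,\gamma$ as in \eqref{eq:original} or \eqref{eq:admissible}}
    \For{$k\gets1,\dots,K$}{
        Perform a run with radius $D_k=2^{k+2}\Dmin$\;
        \lIf{the run is interior}{\Return{$\wout=\frac1T\sum_{t=1}^Tw_t$}}
    }
    \Return{$w_1$}\;
    \caption{Radius doubling \citep[Algorithm~3]{attia2024free}}\label{alg:main}
\end{algorithm2e}

Let $L=\log\bigl(1+2(\Gmax^2+\smax^2)T/\gamma^2\bigr)$ and $\theta=\log\frac{60\log(6T)}{\delta}$. The original parameters are
\begin{equation}\label{eq:original}
    \gamma^2=5\smax^2\log\tfrac T\delta,
    \qquad
    \frac1\alpha=48L+32\log(1+T)+128\sqrt{\theta\log(1+T)+\frac{\theta^2}{5\log(T/\delta)}}.
\end{equation}
The analysis will use only the conditions
\begin{equation}\label{eq:admissible}
    \gamma^2\ge\smax^2\ell,
    \qquad
    \frac1\alpha\ge\max\Bigl\{64\sqrt{\ell\log(1+T)},\ 4\sqrt L\Bigr\}.
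\end{equation}
The original parameters satisfy them, because $\ell\le2\log\frac T\delta$, $\ell\le\theta$ and $4\sqrt L\le48L+32$. They also satisfy $1/\alpha=O(\widetilde C)$. Indeed, $\theta$ and $\log(1+T)$ are $O(\log\frac T\delta)$, and $L=O(\widetilde C)$ since $\gamma\ge\smax$.

We first state the guarantee for Lipschitz objectives.

\begin{theorem}[{\citealp[Theorem~3]{attia2024free}}]\label{thm:lipschitz}
Suppose that $f$ is $G_\star$-Lipschitz and the noise is bounded by $\sigma_\star$, where $G_\star\le\Gmax$ and $\sigma_\star\le\smax$. With probability at least $1-K\delta$, Algorithm~\ref{alg:main} with parameters \eqref{eq:original} returns $\wout$ such that
\[
    f(\wout)-f^\star
    =O\biggl(\frac{\widetilde C\Ds(G_\star+\sigma_\star)}{\sqrt T}
    +\frac{\widetilde C\Ds\smax\sqrt{\log(T/\delta)}}{T}\biggr).
\]
\end{theorem}

This is a special case of the main theorem, which needs only local bounds and adapts to the observed gradients. The bound \eqref{eq:main-original} below is Theorem~4 of \citet{attia2024free}, and \eqref{eq:main} is an explicit and more general form of it.

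\begin{theorem}[Main theorem]\label{thm:main}
Suppose that $\Gball\le\Gmax$ and $\sball\le\smax$, and that $\alpha,\gamma$ satisfy \eqref{eq:admissible}. With probability at least $1-K\delta$, Algorithm~\ref{alg:main} returns the average $\wout$ of a run with radius $D_k\le8\Ds$, and the iterates and gradients of that run satisfy
\begin{equation}\label{eq:main}
    f(\wout)-f^\star
    \le\frac1T\sum_{t=1}^T\bigl(f(w_t)-f^\star\bigr)
    \le\frac{5\Ds}{\alpha T}\sqrt{\gamma^2+\sum_{t=1}^T\norm{g_t}^2}.
\end{equation}
In particular this holds for the parameters \eqref{eq:original}, for which the right-hand side is
\begin{equation}\label{eq:main-original}
    O\Biggl(\frac{\widetilde C\Ds}{T}\Biggl(\sqrt{\sum_{t=1}^T\norm{g_t}^2}+\smax\sqrt{\log\tfrac T\delta}\Biggr)\Biggr).
\end{equation}
\end{theorem}

Taking equality in \eqref{eq:admissible} replaces the factor $\widetilde C$ by $\sqrt{\ell\log(1+T)+\log(1+\Gmax/\smax)}$. This is always $O(\widetilde C)$, and for constant $\delta$ it is $O(\widetilde C^{1/2})$.

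\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Theorem~\ref{thm:main} applies because $\Gball\le G_\star$ and $\sball\le\sigma_\star$. Substitute $\norm{g_t}\le G_\star+\sigma_\star$ into \eqref{eq:main-original}.
\end{proof}

The main theorem rests on two lemmas, both proved in full in Appendix~\ref{app:proofs}. The first is a concentration bound in which each weight may depend on the noise it multiplies, provided that the weights do not increase.

\begin{lemma}\label{lem:concentration}
Let $(\xi_t)_{t\in[T]}$ and $(\eta_t)_{t\in[T]}$ be adapted to a filtration $(\cF_t)$, and let $B,\eta_0,\lambda>0$ be constants with $\lambda\eta_0B\le\frac14$. Suppose that $\E[\xi_t\mid\cF_{t-1}]=0$, $|\xi_t|\le B$ and $\eta_0\ge\eta_1\ge\dots\ge\eta_T\ge0$. Then with probability at least $1-\delta$, for all $t\in[T]$,
\[
    \sum_{s=1}^t\eta_s\xi_s\le\lambda\sum_{s=1}^t\eta_s^2\xi_s^2+\frac\ell\lambda.
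\]
\end{lemma}

The second lemma applies the first to a single run.

\begin{lemma}\label{lem:run}
Under the hypotheses of Theorem~\ref{thm:main}, consider a run with radius $D\le8\Ds$. The following holds with probability at least $1-\delta$: if $D\ge\Ds$ or the run is interior, then for all $t\in[T]$,
\begin{equation}\label{eq:run}
    \norm{w_{t+1}-w^\star}^2+\sum_{s=1}^t\eta_s\bigl(f(w_s)-f^\star\bigr)
    \le\Ds^2+\tfrac14D(D+\Ds).
\end{equation}
\end{lemma}

The theorem follows by using \eqref{eq:run} twice.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $i$ be the least index with $D_i>4\Ds$. It exists because $D_K\ge4\Dmax$. Since $D_1\le8\Ds$ and the radii double, $D_i\le8\Ds$. For the analysis, let runs $1,\dots,i$ all be performed even if the algorithm stops earlier. By a union bound, with probability at least $1-K\delta$ the conclusion of Lemma~\ref{lem:run} holds for each of them. We work on this event.

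\emph{Run $i$ is interior.} For $D=D_i>4\Ds$, the right-hand side of \eqref{eq:run} is less than $\frac38D^2<(\frac34D)^2$. Hence $\norm{w_{t+1}-w_1}<\frac34D+\Ds<D$ for all $t\in[T]$. The algorithm therefore returns the average of an interior run $k\le i$.

\emph{Run $k$ is accurate.} Now let $D=D_k\le8\Ds$. Expanding the square around $w_1$ gives
\[
    \norm{w_{T+1}-w^\star}^2\ge\Ds^2+2(w_{T+1}-w_1)\cdot(w_1-w^\star)\ge\Ds^2-2D\Ds.
\]
Insert this into \eqref{eq:run} with $t=T$, and use $\eta_s\ge\eta_T$:
\[
    \eta_T\sum_{s=1}^T\bigl(f(w_s)-f^\star\bigr)\le2D\Ds+\tfrac14D(D+\Ds)\le5D\Ds.
\]
Dividing by $T\eta_T$ gives the second inequality of \eqref{eq:main}, and the first is Jensen's inequality. Finally, \eqref{eq:main-original} follows from the value of $\gamma$ in \eqref{eq:original} and from $1/\alpha=O(\widetilde C)$.
\end{proof}

\subsection{Convex and smooth stochastic optimization}

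For smooth objectives, the gradients in \eqref{eq:main} are themselves controlled by the suboptimality.

\begin{theorem}\label{thm:smooth}
Suppose that $\nabla f$ is $\beta_\star$-Lipschitz, $\Gmax\ge9\beta_\star\Ds$ and $\smax\ge\sball$, and that $\alpha,\gamma$ satisfy \eqref{eq:admissible}. With probability at least $1-K\delta$, Algorithm~\ref{alg:main} stops at a radius $D_k\le8\Ds$ and returns $\wout$ such that
\[
    f(\wout)-f^\star
    \le\frac{100\beta_\star\Ds^2}{\alpha^2T}
    +\frac{5\sqrt2\,\Ds\sball}{\alpha\sqrt T}
    +\frac{5\Ds\gamma}{\alpha T}.
\]
\end{theorem}

With the parameters \eqref{eq:original}, this is Theorem~5 of \citet{attia2024free}.

\begin{proof}
If $\norm{w-w_1}\le8\Ds$, then $\norm{\nabla f(w)}\le\beta_\star\norm{w-w^\star}\le9\beta_\star\Ds$, so Theorem~\ref{thm:main} applies. Put $S=\sum_{t=1}^T(f(w_t)-f^\star)$ and $A=5\Ds/\alpha$. A gradient step with stepsize $1/\beta_\star$ decreases $f$ by at least $\norm{\nabla f(w)}^2/(2\beta_\star)$, so $\norm{\nabla f(w)}^2\le2\beta_\star(f(w)-f^\star)$. Thus $\sum_t\norm{g_t}^2\le4\beta_\star S+2\sball^2T$, and \eqref{eq:main} gives
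\[
    S^2\le4\beta_\star A^2S+A^2(\gamma^2+2\sball^2T).
\]
It follows that $S\le4\beta_\star A^2+A\sball\sqrt{2T}+A\gamma$. Divide by $T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Attia and Koren(2024)]{attia2024free}
A.~Attia and T.~Koren.
How free is parameter-free stochastic optimization?
In \emph{International Conference on Machine Learning}, 2024. arXiv:2402.03126.

\bibitem[Carmon and Hinder(2022)]{carmon2022making}
Y.~Carmon and O.~Hinder.
Making SGD parameter-free.
In \emph{Conference on Learning Theory}, 2022.

\bibitem[Carmon and Hinder(2024)]{carmon2024price}
Y.~Carmon and O.~Hinder.
The price of adaptivity in stochastic convex optimization.
arXiv:2402.10898, 2024.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007improved}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

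\bibitem[Duchi et~al.(2011)]{duchi2011adaptive}
J.~Duchi, E.~Hazan, and Y.~Singer.
Adaptive subgradient methods for online learning and stochastic optimization.
\emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem[Fan et~al.(2015)]{fan2015exponential}
X.~Fan, I.~Grama, and Q.~Liu.
Exponential inequalities for martingales with applications.
\emph{Electronic Journal of Probability}, 20, 2015. arXiv:1311.6273.

\bibitem[Howard et~al.(2021)]{howard2021time}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{The Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem[Ivgi et~al.(2023)]{ivgi2023dog}
M.~Ivgi, O.~Hinder, and Y.~Carmon.
DoG is SGD's best friend: A parameter-free dynamic step size schedule.
In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Kakade and Tewari(2008)]{kakade2008generalization}
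S.~M. Kakade and A.~Tewari.
On the generalization ability of online strongly convex programming algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2008.

\bibitem[Khaled and Jin(2024)]{khaled2024tuning}
A.~Khaled and C.~Jin.
Tuning-free stochastic optimization.
arXiv:2402.07793, 2024.

\bibitem[Kreisler et~al.(2024)]{kreisler2024accelerated}
I.~Kreisler, M.~Ivgi, O.~Hinder, and Y.~Carmon.
Accelerated parameter-free stochastic optimization.
In \emph{Conference on Learning Theory}, 2024. arXiv:2404.00666.

\bibitem[Kreisler et~al.(2026)]{kreisler2026clipping}
I.~Kreisler, Y.~Carmon, and O.~Hinder.
Clipping the price of adaptivity at the tail.
arXiv:2606.22669, 2026.

\bibitem[Lawrence et~al.(2025)]{lawrence2025sample}
J.~Lawrence, A.~Kalinsky, H.~Bradfield, Y.~Carmon, and O.~Hinder.
The sample complexity of parameter-free stochastic convex optimization.
arXiv:2506.11336, 2025.

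\bibitem[Li and Orabona(2020)]{li2020high}
X.~Li and F.~Orabona.
A high probability analysis of adaptive SGD with momentum.
In \emph{ICML Workshop on Beyond First Order Methods in ML Systems}, 2020.

\bibitem[Ou and Wang(2026)]{ou2026revisiting}
W.~Ou and X.~Wang.
Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds.
arXiv:2609.32729, 2026.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem[Wang et~al.(2023)]{wang2023convergence}
B.~Wang, H.~Zhang, Z.-M. Ma, and W.~Chen.
Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions.
In \emph{Conference on Learning Theory}, 2023. arXiv:2305.18471.

\bibitem[Zhao et~al.(2026)]{zhao2026towards}
Y.~Zhao, Y.-H. Yan, A.~Attia, T.~Koren, L.~Zhang, and P.~Zhao.
Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis.
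arXiv:2604.16888, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:convex}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:concentration}}

We use the maximal inequality of \citet{ville1939}: a nonnegative martingale with $M_0=1$ satisfies $\Pr(\max_tM_t\ge1/\delta)\le\delta$.

Since $\eta_{s-1}$ is $\cF_{s-1}$-measurable and $|\lambda\eta_{s-1}\xi_s|\le\frac14$, the product $M_t=\prod_{s=1}^t(1+\lambda\eta_{s-1}\xi_s)$ is such a martingale. On $[-\frac14,\frac14]$, the function $\ln(1+x)$ is at least $x-x^2$ and is $2$-Lipschitz. Therefore
\[
    \lambda\eta_s\xi_s-\lambda^2\eta_s^2\xi_s^2
    \le\ln(1+\lambda\eta_s\xi_s)
    \le\ln(1+\lambda\eta_{s-1}\xi_s)+2\lambda B(\eta_{s-1}-\eta_s).
\]
Summed over $s\le t$, the right-hand side is at most $\ln M_t+2\lambda B\eta_0$. With probability at least $1-\delta$, this is at most $\ln\frac1\delta+\frac12\le\ell$ for all $t$. Dividing by $\lambda$ proves the lemma. \qed

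\subsection{Proof of Lemma~\ref{lem:run}}

Write $\sigma=\smax$, $R=D+\Ds$ and $\eta_0=\alpha D/\gamma$, and let $\cF_t$ be generated by $g_1,\dots,g_t$. Split $g_s\cdot(w_s-w^\star)=\mu_s-\xi_s$ into progress and noise:
\[
    \mu_s=\nabla f(w_s)\cdot(w_s-w^\star),
    \qquad
    \xi_s=(\nabla f(w_s)-g_s)\cdot(w_s-w^\star).
\]
Convexity gives $\mu_s\ge f(w_s)-f^\star\ge0$, and unbiasedness gives $\E[\xi_s\mid\cF_{s-1}]=0$. Every iterate lies within distance $D\le8\Ds$ of $w_1$. So, whether or not the run is interior, $\norm{w_s-w^\star}\le R$, $|\xi_s|\le\sigma R$ and $\norm{g_s}^2\le2(\Gmax^2+\sigma^2)$.

\paragraph{The squared noise.}
Since $\mu_s\ge0$,
\[
    \xi_s^2=(\mu_s-\xi_s)^2+2\mu_s\xi_s-\mu_s^2\le R^2\norm{g_s}^2+2\sigma R\mu_s.
\]
Together with $\xi_s^2\le\sigma^2R^2$, this gives
\begin{equation}\label{eq:square}
    \xi_s^2\le R^2\min\{\norm{g_s}^2,\sigma^2\}+2\sigma R\mu_s.
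\end{equation}

\paragraph{The usual AdaGrad sum.}
If $0\le a_s\le\norm{g_s}^2$ for all $s$ and $A_s=\gamma^2+a_1+\dots+a_s$, then
\[
    \sum_{s=1}^T\eta_s^2a_s
    \le\alpha^2D^2\sum_{s=1}^T\frac{A_s-A_{s-1}}{A_s}
    \le\alpha^2D^2\ln\frac{A_T}{\gamma^2},
\]
by $1-x\le\ln(1/x)$. As $\sigma\le\gamma$, we obtain in particular
\begin{equation}\label{eq:sums}
    \sum_{s=1}^T\eta_s^2\min\{\norm{g_s}^2,\sigma^2\}\le\alpha^2D^2\log(1+T),
    \qquad
    \sum_{s=1}^T\eta_s^2\norm{g_s}^2\le\alpha^2D^2L\le\frac{DR}{16},
\end{equation}
where the last inequality uses \eqref{eq:admissible} and $D\le R$.

\paragraph{Concentration.}
Apply Lemma~\ref{lem:concentration} with $B=\sigma R$ and $\lambda=16\ell/(DR)$. This is allowed because \eqref{eq:admissible} gives $\lambda\eta_0\sigma R=16\alpha\ell\sigma/\gamma\le16\alpha\sqrt\ell\le\frac14$. By \eqref{eq:square} and \eqref{eq:sums}, with probability at least $1-\delta$, for all $t\in[T]$,
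\begin{align}
    \sum_{s=1}^t\eta_s\xi_s
    &\le2\lambda\eta_0\sigma R\sum_{s=1}^t\eta_s\mu_s+\lambda R^2\alpha^2D^2\log(1+T)+\frac\ell\lambda\notag\\
    &\le\frac12\sum_{s=1}^t\eta_s\mu_s+\frac{DR}{256}+\frac{DR}{16},\label{eq:noise}
\end{align}
where the middle term was bounded using $\alpha^2\ell\log(1+T)\le64^{-2}$. The rest of the argument is deterministic on this event.

\paragraph{The distance recursion.}
If $D\ge\Ds$, the ball contains $w^\star$, so projecting does not increase the distance to $w^\star$. If the run is interior, the projection never moves a point, since a moved point would land on the boundary. In either case, for every $s\in[T]$,
\[
    \norm{w_{s+1}-w^\star}^2\le\norm{w_s-w^\star}^2-2\eta_s\mu_s+2\eta_s\xi_s+\eta_s^2\norm{g_s}^2.
\]
Summing over $s\le t$ and inserting \eqref{eq:noise} and \eqref{eq:sums} gives
\[
    \norm{w_{t+1}-w^\star}^2+\sum_{s=1}^t\eta_s\mu_s
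    \le\Ds^2+\Bigl(\frac1{128}+\frac18+\frac1{16}\Bigr)DR
    \le\Ds^2+\frac{DR}{4}.
\]
Since $\mu_s\ge f(w_s)-f^\star$, this proves \eqref{eq:run}. \qed

\end{document}
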